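# Fixed Cache Sizes versus a Network-Wide Budget: Tight Additive Trade-offs under Name-Based Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best division of a storage budget $M$ among the nodes of an Information-Centric Network (ICN) depends on which items are requested where. We determine how much is lost if cache sizes are instead fixed once, from link loads alone, using $\beta$ times the budget. We assume unit-size items, Poisson arrivals with known path rates, and name-based routing (one next hop per item at each node). Losses are measured as a fraction of the routing cost without caches.

Our rule gives each node storage in proportion to the cost of the traffic on its upstream links. For every stationary demand, these sizes, rounded up, admit a placement that loses at most $1/(2\beta)$ against the best allocation of $M$ slots. No content-oblivious sizing with $\beta M$ slots can guarantee less than $1/(2\beta+2)$.

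Our main result lets an oblivious adversary choose the requested items. With $O(\log\beta)$ more slots per node, a local timer policy with cost-free refresh messages has expected loss $O(\log\beta/\beta)$ against a clairvoyant controller that may reallocate its $M$ slots at any instant. This order is optimal, even among centralized online policies that resize and refill caches for free. The loss bounds do not depend on the topology, link costs, path lengths or catalog.

**Index Terms:** Caching, cache sizing, online algorithms, Information-Centric Networking

## I. Introduction

Routers that run as software in cloud data centers can rent and release storage on demand. The operator of an ICN built in this way can treat all its caches as one budget of $M$ slots, and move slots between nodes as demand shifts. Mai, Ioannidis, Pesavento and Benmohamed [1] studied this allocation problem. For stationary demand they gave a distributed algorithm with a $1-1/e-\epsilon$ guarantee on the caching gain, and their simulations show that it outperforms equal cache sizes.

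This leaves open how much the ability to resize is worth, since equal sizes are only one way of fixing sizes in advance. An operator usually knows how much traffic each link carries. It is much less sure which items make up that traffic, how popular they are, and which consumers share them. The best allocation depends on exactly this information. Storage belongs at the edge if consumers have unrelated tastes, and where their paths merge if they have common tastes. It is not clear that one sizing can serve all these cases, still less that it can do so when content changes faster than it can be learned.

We show that one sizing can, and we find the best possible trade-off between its extra storage and its loss. Throughout, items have unit size, each path carries Poisson traffic of known rate, and each node forwards all requests for an item to the same next hop. Losses are additive and are stated relative to $C_0$, the routing cost per unit time without caches. Our contributions are as follows.

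- We give a closed-form sizing with at most $\beta M+|\mathcal V|$ slots, where $\mathcal V$ is the node set. For every stationary demand it admits a placement whose cost is within $C_0/(2\beta)$ of the best allocation of $M$ slots (Theorem 1). The constant $1/2$ is asymptotically optimal (Theorem 3).
- We give a distributed policy for the same sizes, enlarged by $2\lceil\log_2\beta\rceil$ slots per node. It uses timers and refresh messages, and it neither estimates popularity nor resizes a cache. Against an oblivious adversary who names the requests, its expected cost per unit time is within $O(C_0\log\beta/\beta)$ of a clairvoyant controller with $M$ movable slots (Theorem 2).
- We prove that every online policy with $\beta M$ slots can be made to lose $\Omega(C_0\log\beta/\beta)$, even if it is centralized and moves its slots for free (Theorem 4). Thus, when content is unpredictable, resizing improves the worst-case loss by at most a constant factor.

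Table I summarizes these results.

**Table I.** Worst-case loss divided by $C_0$, for $\beta\ge3$ and $M$ large enough that the added slots per node are negligible.

| Content | Sizes fixed in advance | Sizes chosen freely |
|---|---|---|
| Stationary, known when placing | between $\frac1{2\beta+2}$ and $\frac1{2\beta}$ | none |
| Adversarial, revealed online | $\Theta(\log\beta/\beta)$ | $\Theta(\log\beta/\beta)$ |

Section II discusses earlier work and Section III sets up the problem. Section IV treats stationary demand. Section V presents the distributed policy and our main result. Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

Our cost model is that of Ioannidis and Yeh [2], who obtain a $1-1/e$ approximation for given cache sizes. Mai et al. [1] add the network-wide budget. Laoutaris et al. [3] and Wang et al. [4] also optimize sizes for a known demand. Sizing rules that ignore content have mainly been assessed by simulation. Rossi and Rossini [5] compare several centrality measures for this purpose, and related studies consider caching at central nodes [6] or only at the edge [7]. We know of no earlier worst-case guarantee for such a rule against the optimal allocation. Unlike ours, the guarantee of [1] is multiplicative, uses no extra storage and allows arbitrary paths. Section VI shows that a content-oblivious sizing cannot have such a guarantee.

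For changing demand, regret bounds such as [8], [9] compare a policy with the best static configuration. Comparison with a clairvoyant policy that has less storage goes back to Sleator and Tarjan [10]. In networks, the known competitive bounds deteriorate with the size of the network. Awerbuch, Bartal and Fiat [11] obtain a polylogarithmic ratio with polylogarithmically larger caches. For cooperative hierarchies, Li et al. [12] obtain a constant ratio with a storage factor linear in the depth, and show that no constant factor suffices. Gharaibeh et al. [13] obtain a ratio logarithmic in the number of nodes, given demand forecasts. We avoid any dependence on the network by choosing the sizes ourselves and by accepting a small fraction of the uncached cost as error. Young [14] uses such an error term for a single cache.

Several of our tools have precedents. Buying storage in proportion to the cost incurred is the idea behind Meyerson's facility location algorithm [15]. Keeping sparser copies for longer is familiar from online delivery of one item on a line with priced storage [16], [17]. Kantor and Kutten [18] showed that the optimal ratio on a directed line of $n$ nodes is $\Theta(\log n/\log\log n)$. Randomly shifted dyadic grids are standard [19]. Our online lower bound uses the optimality of evenly spaced copies for uniform requests (see, e.g., [20]) and a square-root allocation argument as in [21].

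## III. Preliminaries and Problem Formulation

### A. Notational Conventions

Along a request path, *above* means closer to the producer and *below* means closer to the consumer. The *uplink* of a node is the link on which it forwards the request and receives the response. Powers of two may have negative exponents.

### B. System Model

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with a finite set $\mathcal P$ of simple paths, each leading from a consumer to a producer. Requests arrive on the paths as independent Poisson processes of rates $\lambda_p$. A request is answered by the first node on its path that holds the item. As in [1], [2], sending an item across a link has a nonnegative cost, while requests and control messages are free.

Let $w_p(v)$ be the cost of the uplink of $v$ on $p$. It is zero if $v$ is not on $p$ or is its last node. The *load* of $v$ and the uncached cost are

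$$T_v=\sum_{p\in\mathcal P}\lambda_p w_p(v),\qquad C_0=\sum_{v\in\mathcal V}T_v .$$

We assume $C_0>0$.

Routing is *name-based*. Each item $i$ has a set of producers, and every other node that forwards requests for $i$ has a single next hop for $i$. Following next hops from $v$ gives the *route* of $i$ from $v$, which ends at a producer. Item $i$ can be requested on $p$ only if $p$ is one of its routes. Shortest-path forwarding to the nearest producer, with ties broken in a fixed way at each node, is an example.

We write $w_i(v)$ for the cost of the uplink of $v$ for item $i$, and $D_i(v)$ for the cost of the whole route from $v$. Every cached copy takes one slot, and the producers' permanent copies are not counted. We assume that physical limits at individual nodes do not bind.

### C. Problem Statement

A *sizing* is a vector $c$ of nonnegative integers $c_v$. It is *content-oblivious* if it depends only on the network, the path rates and the budget. We compare it with two benchmarks.

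*1) Stationary demand.* A demand splits each $\lambda_p$ into rates $\lambda_{(i,p)}$ for individual items. A placement $X$ has routing cost $C(X)$ per unit time and caching gain $F(X)=C_0-C(X)$. Let $F_M^*$ be the largest gain of a placement with at most $M$ copies in total. Let $F_c$ be the largest gain with at most $c_v$ copies at each node $v$.

*2) Adversarial content.* An adversary sees all arrivals in $[0,H]$ and attaches an item to each, consistently with the routes. It is *oblivious*: it does not see the random choices of our policy.

A *schedule* starts with empty caches. At any time it may discard copies, or send an item down one of its routes from a node that has it, paying for the links crossed. Any node that the item reaches may keep a copy. At most $M$ copies may be stored at once, anywhere in the network, and each request must receive its item on arrival. Let $\mathrm{OPT}_M$ be the least total cost of a schedule that knows the entire request sequence.

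*Given $M$ and a storage factor $\beta$, find a content-oblivious sizing with about $\beta M$ slots, and an online policy for it, that lose as little as possible against $F_M^*$ and $\mathrm{OPT}_M$.*

**Remark 1.** The second benchmark may resize, replace and prefetch. It is therefore at least as good as every adaptive allocation scheme with budget $M$ that pays to fetch the copies it places.

## IV. Centralized Placement under Fixed Sizes

### A. Proportional Sizing

Our sizing is

$$c_v=\left\lceil \beta M\,T_v/C_0\right\rceil. \tag{1}$$

It uses at most $\beta M+|\mathcal V|$ slots. With unit link costs and uniform all-pairs traffic, it is a form of betweenness centrality.

To analyze it, we move every copy of an optimal placement upstream, into the storage that its own requests have paid for. Define

$$\psi(s)=\int_0^s\min\{t,1\}\,dt .$$

This function is convex, equals $s^2/2$ for $s\le1$, and satisfies $\psi(s)\ge s-1/2$.

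**Lemma 1.** *Let $\theta>0$, and let $c$ be a sizing with $c_v\ge T_v/\theta$ for all $v$. For every stationary demand with name-based routing and every placement $X$ with at most $M$ copies,*

$$F_c\ \ge\ \theta M\,\psi\!\left(\frac{F(X)}{\theta M}\right)\ \ge\ F(X)-\frac{\theta M}{2}.$$

*Proof.* Consider a copy $j$ in $X$, of item $i$ at node $u$. Let $a_j$ be the total rate of the requests it serves, and put $F_j=a_jD_i(u)$. Then $\sum_jF_j=F(X)$. Let $u=v_1,\dots,v_r$ be the route from $u$ without its producer. Set

$$s_l=\frac{a_jw_i(v_l)}{\theta},\qquad S_l=\sum_{m\le l}s_m,\qquad z_{jv_l}=\min\{S_l,1\}-\min\{S_{l-1},1\},$$

and set $z_{jv}=0$ at all other nodes. Then $\sum_vz_{jv}\le1$ and $z_{jv_l}\le s_l$.

Distinct copies serve disjoint sets of requests. Because routing is name-based, the path of every request served by $j$ contains $v_1,\dots,v_r$ and their uplinks. Hence $\sum_jz_{jv}\le T_v/\theta\le c_v$. So $z$ is a fractional assignment of copies to nodes that respects the sizes.

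Give the pair $(j,v_l)$ the profit $a_jD_i(v_l)=\theta\sum_{m\ge l}s_m$. The fractional profit of copy $j$ is

$$\theta\sum_{m=1}^r s_m\min\{S_m,1\}\ \ge\ \theta\,\psi(S_r)=\theta\,\psi(F_j/\theta).$$

The bipartite assignment polytope with integer capacities is integral, so some integral assignment has at least the same total profit. Store each assigned copy at its assigned node and drop the others. If $j$ is assigned to $v$, each request it used to serve still saves at least $D_i(v)$. Thus $F_c\ge\theta\sum_j\psi(F_j/\theta)$. Pad the sum with zeros to $M$ terms and apply Jensen's inequality. ∎

Taking $\theta=C_0/(\beta M)$ gives our first result.

**Theorem 1.** *For every $\beta>0$ and every stationary demand with name-based routing, the sizing (1) satisfies*

$$F_c\ \ge\ \frac{C_0}{\beta}\,\psi\!\left(\frac{\beta F_M^*}{C_0}\right)\ \ge\ F_M^*-\frac{C_0}{2\beta}.$$

For example, take $\beta=1$. If the optimal allocation saves a fraction $g$ of $C_0$, then (1) can save at least $g^2/2$. The new placement is obtained from $X$ by one minimum-cost flow computation.

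**Remark 2.** As in Young's loose competitiveness [14], the factor $\beta$ is unnecessary for most budgets. Fix a demand and an integer $\beta\ge2$, and let $M_j=\beta^jM$. Dividing $M_j$ slots proportionally, with rounding up, loses at most $F^*_{M_j}-F^*_{M_{j-1}}+C_0/(2\beta)$ against the optimum for the same budget $M_j$. The average of this over $j=1,\dots,J$ is at most $C_0/J+C_0/(2\beta)$.

### B. Two Consequences

If sizes can be revised a few times, link counters alone give a guarantee relative to the optimal cost $C^*=C_0-F^*_M$.

**Corollary 1.** *Fix a stationary demand with name-based routing, and let $\beta\ge1$. Start without caches. In each round, measure the loads that remain under the current placement, add slots by applying (1) to these loads, and place items optimally. After $r$ rounds, at most $r(\beta M+|\mathcal V|)$ slots are in use and the cost is*

$$C_r\le\frac{2\beta}{2\beta-1}\,C^*+\frac{C_0}{(2\beta)^{r}} .$$

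*Proof.* We may stop if the cost reaches zero. Otherwise, cut each request path at the node that serves it after round $r-1$. This gives a name-based demand in which the current holders act as producers. Its uncached cost is $C_{r-1}$, and its optimal cost with $M$ slots is at most $C^*$. Keep the old copies and apply Theorem 1 to the new slots. Then $C_r\le C^*+C_{r-1}/(2\beta)$, and the claim follows by induction. ∎

When the budget is small, the rounding in (1) may dominate it. The next result, proved in the Appendix, removes the rounding.

**Corollary 2.** *For every $\beta>0$ there is a content-oblivious sizing with at most $\beta M$ slots such that $F_c\ge F_M^*-9C_0/(2\beta)$ for every stationary demand with name-based routing.*

## V. Distributed Algorithm Based on Multiscale Timers

An online policy does not know when the next request for an item will come, or where it will join the current route. Our policy leaves many copies along the route and thins them out as they age. Fix $\beta\ge2$ and set

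$$k=\lceil\log_2\beta\rceil,\qquad \theta=\frac{3(k+1)C_0}{4\beta M},\qquad c_v=\left\lceil\frac{\beta MT_v}{C_0}\right\rceil+2k. \tag{2}$$

### A. Lifetime Design

Let $2^J$ be at least the cost of every path. Each item $i$ receives an independent shift $\xi_i$, uniform on $[0,2^J)$. For each integer $j\le J$, let $G_{ij}=\xi_i+2^j\mathbb Z$. The *weight* of a point $z\in(0,2^J]$ is

$$g_i(z)=\max\{2^j:\ z\in G_{ij},\ \ 2^j<z\le2^{j+k}\},$$

or zero if no $j$ qualifies.

A node $v$ is responsible for the interval $I_i(v)=(D_i(v)-w_i(v),\,D_i(v)]$. Along a route, these intervals are disjoint and adjacent. The *lifetime* of $i$ at $v$ is

$$L_i(v)=\frac1\theta\max_{z\in I_i(v)}g_i(z).$$

It is zero if the interval is empty, and we define it to be infinite at a producer. For $\tau>0$, let $y_i(v,\tau)$ be the first node at or above $v$ whose lifetime is at least $\tau$.

**Lemma 2.** *Fix an item, omit its index, and let $v$ be a node that is not a producer. Then:*

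*(i) $\mathbb E\,L(v)\le (k+1)\,w(v)/(2\theta)$.*

*(ii) $D(v)\Pr[L(v)>0]\le2^{k+1}w(v)$.*

*(iii) For every shift and every $\tau>0$, $\;D(v)-D(y(v,\tau))\le4\theta\tau+2^{2-k}D(v)$.*

*Proof.* An interval of length $\ell$ contains $\ell/2^j$ points of $G_j$ in expectation.

(i) For $z\in(2^m,2^{m+1}]$, the eligible indices are $j_0,\dots,m$, where $j_0=m+1-k$. The grids are nested, so

$$g(z)=2^{j_0}\mathbf 1[z\in G_{j_0}]+\sum_{j=j_0+1}^m2^{j-1}\mathbf 1[z\in G_j].$$

The expected total weight per unit length is therefore $1+(k-1)/2$. Bound the maximum over $I(v)$ by the sum.

(ii) The claim is immediate if $w(v)\ge D(v)/2$. Otherwise every point of $I(v)$ exceeds $D(v)/2$. A point of positive weight then lies in $G_j$, where $2^j$ is the least power of two exceeding $2^{-k-1}D(v)$. This grid meets $I(v)$ with probability at most $w(v)/2^j$.

(iii) Write $y=y(v,\tau)$. No point of $(D(y),D(v)]$ has weight $\theta\tau$ or more. Let $2^j$ be the least power of two that is at least $\max\{\theta\tau,2^{-k}D(v)\}$, and suppose that $D(v)-D(y)\ge2^{j+1}$. Then $(D(v)-2^j,D(v)]$ lies inside both $(D(y),D(v)]$ and $(2^j,2^{j+k}]$. It contains a point of $G_j$, whose weight is at least $2^j\ge\theta\tau$. This is a contradiction, so $D(v)-D(y)<2^{j+1}<4\max\{\theta\tau,2^{-k}D(v)\}$. ∎

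### B. Algorithm Description

Caches start empty, and every node follows three rules.

- A request for $i$ is answered by the first node on its route that holds $i$. That node sends a refresh message along the rest of the route.
- When a response for $i$ arrives at $v$ and $L_i(v)>0$, node $v$ stores $i$ if it has a free slot. If all $c_v$ slots are occupied, it *refuses* the copy.
- A copy of $i$ at $v$ is deleted once more than $L_i(v)$ time has passed since $v$ last saw a request or refresh for $i$.

The sizes are never exceeded, and items move only in responses. Let $\mathrm{ALG}$ be the total routing cost on $[0,H]$.

### C. Performance Guarantee

**Theorem 2.** *Assume name-based routing and independent Poisson arrivals, and let $\beta\ge2$. For every horizon $H$ and every oblivious adversary, the policy with parameters (2) satisfies*

$$\mathbb E[\mathrm{ALG}]\ \le\ \mathbb E[\mathrm{OPT}_M]+\frac{3\lceil\log_2\beta\rceil+9}{\beta}\,C_0H .$$

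The difficulty is that a hit near the consumer brings no data to the nodes above it. Those nodes may therefore lack copies that their lifetimes would allow. We first show that the ones that matter are not affected.

For the analysis only, give $v$ a new *record* of $i$ whenever a response for $i$ crosses its uplink, replacing any old record. A record is refreshed and expires exactly as a copy would. If $L_i(v)=0$, it lasts only for that instant. If $L_i(v)>0$, it is either backed by a copy or stems from a refusal. Producers have permanent records.

**Lemma 3.** *Whenever $v$ has a record of $i$, so does $y_i(v,\tau)$, for every $\tau>0$.*

*Proof.* We use induction over the requests. Assume that $y=y_i(v,\tau)$ differs from $v$, so that $L_i(y)>L_i(v)$. Every request or refresh seen by $v$ also reaches $y$. Hence, once both have records, the record at $y$ outlives the one at $v$.

It remains to check the moment when $v$ gets a record from a response sent by a node $x$. If $y$ is below $x$, it gets a record from the same response. Otherwise $y=y_i(x,\tau)$, which has a record by induction because $x$ has one. ∎

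The next lemma uses no property of the arrival process. Let $U$ be the cost of the request sequence without caches. Let $\Gamma$ be the sum of $D_i(v)$ over all refusals, where $v$ is the refusing node and $i$ the refused item.

**Lemma 4.** *For all shifts and every request sequence on $[0,H]$ with distinct arrival times,*

$$\mathrm{ALG}\le\mathrm{OPT}_M+4\theta MH+2^{2-k}U+\Gamma .$$

*Proof.* Fix an optimal schedule. For a request for $i$ at time $t$, trace the copy that the schedule delivers back to the producer. We call this the *history* of the request. It crosses the uplink of each node $v$ on the route at some time $\sigma_v\le t$. At every time $s\in(\sigma_v,t)$, apart from finitely many crossing times, it occupies a slot of the schedule at a node $u(s)$ on the route, at or below $v$.

*Step 1: matching.* Suppose that our response at time $t$ crosses the uplink of $v$. Call this crossing *matched* if our policy did not send $i$ across that link during $[\sigma_v,t)$. It is then our first such crossing at or after $\sigma_v$. Each crossing made by the schedule is therefore matched at most once, and matched crossings cost at most $\mathrm{OPT}_M$ in total.

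For a request with an unmatched crossing, let $v$ be the lowest node whose uplink crossing is unmatched. Let $t'<t$ be the last earlier time at which our policy sent $i$ across that link. Then $\sigma_v\le t'$. Call $t-t'$ the *gap* of the request.

*Step 2: the gaps sum to at most $MH$.* Assign to the request the triples $(i,u(s),s)$ for $s\in(t',t)$. Each triple is a copy that the schedule stores at time $s$. It suffices to show that no triple is assigned twice.

Suppose that requests at times $t_1<t_2$ share $(i,u,s)$. Write $v_1,t_1'$ and $v_2,t_2'$ for their nodes and times from Step 1. Node $u$ is at or below $v_1$ on the first route, and at or below $v_2$ on the second. So our responses cross the uplink of $u$ at both $t_1$ and $t_2$.

The history of the second request crossed that uplink by time $s$, and $s<t_1<t_2$. Our crossing at $t_2$ is therefore unmatched. Since $v_2$ is the lowest node with this property, $u=v_2$. But then $t_2'\ge t_1>s$, which contradicts $s\in(t_2',t_2)$.

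*Step 3: the cost of unmatched crossings.* Consider a request with $v$ and $t'$ as in Step 1, and put $y=y_i(v,t-t')$. At time $t'$ node $v$ received a record. By Lemma 3, node $y$ had one too, and its timer was reset at $t'$. Since $L_i(y)\ge t-t'$, node $y$ still has a record when the request arrives at time $t$.

Every unmatched crossing is on the uplink of a node at or above $v$. By Lemma 2(iii), those between $v$ and $y$ cost at most

$$D_i(v)-D_i(y)\le4\theta(t-t')+2^{2-k}D_i(v).$$

By Step 2, these amounts sum to at most $4\theta MH+2^{2-k}U$ over all requests.

If the response also crosses the uplink of $y$, then $y$ has no copy, so its record stems from a refusal. The crossings above $y$ cost at most $D_i(y)$, and we charge them to that refusal. The response replaces the record, so no refusal is charged twice. These charges total at most $\Gamma$. ∎

*Proof of Theorem 2.* We have $\mathbb E\,U=C_0H$, so it remains to bound $\mathbb E\,\Gamma$.

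Fix a node $v$, and consider the paths $p$ on which $v$ has an uplink. Such a path determines the interval $I_i(v)$ of every item $i$ requested on it. Hence $q_p(a)=\Pr[L_i(v)\ge a]$ does not depend on which item this is.

Condition on the request sequence, which is independent of the shifts. Consider a request for $i$ on $p$ at time $t$. Let $N$ count the items $i'\ne i$, not produced at $v$, that were last requested on a path through $v$ within time $L_{i'}(v)$ before $t$. A refusal at $v$ requires both $L_i(v)>0$ and $N\ge c_v$.

The variable $N$ is a sum of independent indicators, one per item, and it is independent of $\xi_i$. Therefore

$$\mathbb E\big[2^N\mid\text{requests}\big]\ \le\ \Pi_v(t):=\prod_{(p',s)}\big(1+q_{p'}(t-s)\big),$$

where the product runs over all arrivals $(p',s)$ with $s<t$ on the paths under consideration. By Markov's inequality and Lemma 2(ii), this request and node contribute at most $2^{k+1}w_p(v)\,2^{-c_v}\,\Pi_v(t)$ to the conditional expectation of $\Gamma$.

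The product $\Pi_v(t)$ depends only on arrivals before $t$, and not on the items chosen by the adversary. A Poisson process of rate $\lambda$ satisfies $\mathbb E\prod_s(1+f(s))=\exp(\lambda\int f)$ for $f\ge0$. With Lemma 2(i) and (2), this gives

$$\mathbb E\,\Pi_v(t)\le\exp\!\left(\frac{(k+1)T_v}{2\theta}\right)=\exp\!\left(\frac23\cdot\frac{\beta MT_v}{C_0}\right)\le2^{\,c_v-2k},$$

because $e^{2/3}<2$. Poisson arrivals are independent of the past, so summing over requests and nodes yields

$$\mathbb E\,\Gamma\le\sum_v\sum_p\lambda_pH\cdot2^{k+1}w_p(v)\,2^{-2k}=2^{1-k}C_0H .$$

Finally, $4\theta M=3(k+1)C_0/\beta$ and $2^{2-k}+2^{1-k}\le6/\beta$. Taking expectations in Lemma 4 completes the proof. ∎

### D. Implementation Considerations

*1) Local information.* The shift $\xi_i$ can be attached to an item when it is published. The distance $D_i(v)$ can be stored with each copy and updated as a response travels. A node can then compute the lifetime from the response alone.

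*2) Global information.* Besides the design constants, nodes need only $C_0$, which is computed once. They never negotiate over the budget.

*3) Overhead.* Each request causes at most one refresh message, which carries only a name. Like the control messages of [1], it is free in the cost model. It does, however, travel as far as the producer.

*4) Constants.* We have not optimized them. The bound of Theorem 2 is informative only for $\beta>24$.

## VI. Worst-Case Examples

*a) Trees.* Our first example shows that no rule improves on Theorem 1 by more than a factor $1+1/\beta$ in the worst case.

**Theorem 3.** *For every $\beta\ge1$ and $\epsilon>0$ there is a tree network with unit link costs and fixed path rates such that the following holds for arbitrarily large $M$. For every sizing with at most $\beta M$ slots, some stationary demand has*

$$F_M^*-F_c\ \ge\ \left(\frac1{2\beta+2}-\epsilon\right)C_0 .$$

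*Proof.* For integers $r,B\ge2$, let $h=r-1+\lceil\beta(r+1)\rceil$. Take the complete $B$-ary tree of depth $h$ with the producer at the root. Each leaf requests at rate $B^{-h}$, so $C_0=h$. Let $M$ be a multiple of $B^h$.

For $x\in\{0,\dots,h-r\}$, define a demand as follows. Each node at height $x$ has $M/B^{h-x}$ items of its own, and the leaves under it request these items uniformly. There are $M$ items, each of total rate $1/M$. Storing every item at its own node gives cost $x$.

Let $K_l$ be the total cache size at height $l$, and take any placement that respects the sizing. A copy below height $x$ serves requests of rate at most $1/(BM)$. Deleting all such copies thus raises the cost by at most $\beta h/B$. After this deletion, every request pays for its first $x$ links. The uplinks at height $l\ge x$ carry all but at most $K_x+\dots+K_l$ of the items. Therefore

$$F_M^*-F_c\ \ge\ \sum_{a=1}^r\left(1-\frac{K_x+\dots+K_{x+a-1}}M\right)-\frac{\beta h}B .$$

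Choose $x$ uniformly at random. For each $b<r$, the mean of $K_{x+b}$ is at most $\beta M/(h-r+1)\le M/(r+1)$. The sum above therefore has mean at least $r/2$. So some demand has loss at least $(r/(2h)-\beta/B)\,C_0$. Since $r/h\to1/(\beta+1)$, it suffices to take $r$ and $B$ large. ∎

*b) Lines.* The next example shows that the logarithm in Theorem 2 comes from not knowing the future. Resizing does not remove it.

**Theorem 4.** *For every $\beta\ge3$ there is a line network with fixed path rates such that the following holds for all sufficiently large $M$. There is a randomized oblivious adversary against which every online policy holding at most $\beta M$ copies has*

$$\liminf_{H\to\infty}\frac{\mathbb E[\mathrm{cost}]-\mathbb E[\mathrm{OPT}_M]}{H}\ \ge\ \frac{\ln\beta}{64\,\beta}\,C_0 .$$

*The policy may be centralized and randomized, and it may change its copies for free between requests.*

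*Proof.* Take nodes $0,\dots,h$ with unit links and the producer at $0$, where $h=\lceil64\beta/\ln\beta\rceil$. Requests of type A arrive at node $h$ at rate $1$. Requests of type B arrive at each of the nodes $1,\dots,h$ at rate $1/h$. The adversary produces the two types at node $h$ by random marking. Then $C_0=h+(h+1)/2\le2h$. In order of arrival, the types are independent and equally likely.

Set

$$K=\lfloor\beta M\rfloor,\qquad R=\lfloor M/\ln\beta\rfloor,\qquad S=\sum_{r=R+1}^K\frac1r .$$

As $M\to\infty$, the sum $S$ tends to $\ln(\beta\ln\beta)$, which lies strictly between $\ln\beta$ and $1.4\ln\beta$. Take $M\ge8h$ so large that

$$RS\le1.4M\qquad\text{and}\qquad RS^2\ge M\ln\beta .$$

A request of type A gets a new name. If the $m$th request has type B, it independently draws a lag $r\in\{R+1,\dots,K\}$ with probability $\pi_r=R/r^2$. These probabilities sum to at most one. If a lag $r$ is drawn and request $m-r$ exists and has type A, then request $m$ *repeats* that name. Otherwise it gets a new name. New names are drawn uniformly from $[0,1]$, so almost surely an online policy pays for their whole path.

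*The offline cost.* Call a repeat *pending* from the arrival of the request that it repeats until its own arrival. When a repeat becomes pending, the response passes through its future consumer. The schedule keeps a copy there until it is needed, provided that at most $M$ repeats are then pending. This respects the budget.

Fix a repeat of request $m'$. Any other repeat pending just after $m'$ is some request $m'+d$ that has type B and drew a lag of at least $d$. The number of these requests is a sum of independent indicators with mean at most $\frac12\sum_rr\pi_r=RS/2\le0.7M$. By Chebyshev's inequality, it reaches $M$ with probability at most $8/M$. So the expected cost of repeats is at most $8h/M\le1$ per request of type B. On new names, the schedule pays the same as the online policy.

*The online cost.* If an item has $n$ cached copies, they and the producer divide $\{0,\dots,h\}$ into $n+1$ blocks, each starting at a holder. If the block sizes are $b_0,\dots,b_n$, a request from a uniformly random consumer has expected cost

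$$\frac1h\sum_l\frac{b_l(b_l-1)}2\ \ge\ \frac h{2(n+1)}-1 .$$

Consider a request $m>K$ of type B. Its consumer and lag are independent of the state of the policy. Let $\mathcal A$ be the set of lags that point to requests of type A, and let $n_r$ be the number of copies of the item at lag $r\in\mathcal A$. These items are distinct, so $\sum_{r\in\mathcal A}(n_r+1)\le2K$. By the Cauchy–Schwarz inequality, the conditional expected cost due to a repeat is at least

$$\frac h2\sum_{r\in\mathcal A}\frac{\pi_r}{n_r+1}-1\ \ge\ \frac h{4K}\Big(\sum_{r\in\mathcal A}\sqrt{\pi_r}\Big)^2-1 .$$

The last sum has mean $\sqrt R\,S/2$. By Jensen's inequality, the expected cost is at least $hRS^2/(16K)-1\ge h\ln\beta/(16\beta)-1$.

The expected excess per request of type B is therefore at least

$$\frac{h\ln\beta}{16\beta}-2\ \ge\ \frac{h\ln\beta}{32\beta}\ \ge\ \frac{C_0\ln\beta}{64\beta}.$$

All these bounds hold conditionally on the arrival times. Requests of type B have rate $1$, and the first $K$ requests contribute a bounded amount. ∎

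The network in Theorem 4 does not depend on $M$. For large $M$ the sizes (2) total at most $2\beta M$, so applying the theorem with $2\beta$ shows that Theorem 2 is optimal up to a constant factor.

*c) Arbitrary paths.* Name-based routing cannot be dropped. Take $h$ layers of $h$ nodes each, followed by a producer. Spread a total rate of $1$ evenly over all paths that visit one node per layer. Links into the producer cost $1$ and all others cost $0$, so $C_0=1$. Let $M$ be a multiple of $h$.

In any sizing with $\beta M$ slots, some layer has at most $\beta M/h$ of them. Give each node of that layer $M/h$ items, requested uniformly on the paths through it. Then $F_M^*=1$. A copy gains at most $1/M$ in that layer and at most $1/(hM)$ elsewhere, so $F_c\le2\beta/h$. For fixed $\beta$ and large $h$, almost the entire gain is lost.

*d) Ratios.* The additive form of the guarantees is also necessary. In a star with the producer at the center and $n$ identical leaves, some leaf has at most $\beta M/n$ slots. Let it request $M$ items uniformly. Let the other leaves spread their requests over so many items that caching them gains arbitrarily little. Then $F_c/F_M^*\le\beta/n+o(1)$.

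## VII. Conclusions

Under name-based routing with known Poisson path rates, link loads are enough to size a cache network, at a price that does not depend on the network. With $\beta$ times the budget and a few extra slots per node, proportional sizes lose at most a fraction $1/(2\beta)$ of the uncached cost for stationary demand. For adversarial content, a local policy on such sizes loses $O(\log\beta/\beta)$ against a clairvoyant controller with a movable budget. The first bound has the asymptotically optimal constant. The second has the optimal order, even among online policies that resize.

It remains open to find the sharp constant in the online bound, to reach the same order without refresh messages, and to allow routes that react to the contents of the caches.

## Appendix

### A. Proof of Corollary 2

Let $\theta=3C_0/(\beta M)$. A *segment* is a run of consecutive links on a path, and its *owners* are the nodes whose uplinks these are. Its *volume* is its total link cost multiplied by the total rate of the paths that contain it.

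We build a set $\mathcal Q$ of cache sites, starting from the empty set. While some segment of volume greater than $\theta$ has no owner in $\mathcal Q$, choose such a segment with the fewest links. Add its first and last owners to $\mathcal Q$.

Two chosen segments that lie on a common path share no link. If they did, the later one would avoid both end owners of the earlier one, and so would lie strictly inside it. This contradicts the choice of the earlier segment. The chosen volumes therefore sum to at most $C_0$, which gives $|\mathcal Q|\le2C_0/\theta$.

Now shorten every path to its nodes in $\mathcal Q$ and its last node, merging the links in between and adding their costs. Let $T'_v$ be the resulting loads, so that $\sum_vT'_v\le C_0$. Set $c_v=\lceil T'_v/\theta\rceil$ for $v\in\mathcal Q$, and $c_v=0$ elsewhere. This sizing is content-oblivious and uses at most $C_0/\theta+|\mathcal Q|\le\beta M$ slots.

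Fix a demand and an optimal placement with at most $M$ copies. Move each copy to the first node of $\mathcal Q$ at or above it, and delete it if it reaches the producer. The segment that a copy traverses has no owner in $\mathcal Q$, and it lies on the path of every request that the copy served. So these moves lose at most $\theta M$ in total.

The shortened paths are still name-based, and placements on $\mathcal Q$ have the same gain as before. The cost of a merged link may depend on the item, which the proof of Lemma 1 allows. That lemma loses at most a further $\theta M/2$. The total loss is at most $3\theta M/2=9C_0/(2\beta)$. ∎
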